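# The Price of Indexability in the Stochastic Appointment Scheduling Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ jobs with independent random durations must be ordered and given appointments on one server, at a cost that penalizes idle time and delay. An index policy orders the jobs by a score computed from each duration distribution separately. Jafarnia-Jahromi and Jain showed that no index is optimal for the $l_1$-type and $l_2$-type objectives. We determine how much an index must lose. For every continuous coercive penalty that vanishes only at zero, and for every $n$, every index has worst-case ratio at least $(n/2)^{1/3}$. For all power penalties, including the $l_1$ and $l_2$ types, an explicit index depending on $n$ attains this bound up to a factor $1+o(1)$. The newsvendor index for $l_1$ and the variance for $l_2$ have worst-case ratio $(1+o(1))\sqrt{n/2}$, and no index chosen independently of $n$ has a smaller order of growth. These results follow from an asymptotically exact trade-off between the performance of an index on two jobs and on $n$ jobs.

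## 1. Introduction

Operating rooms and clinics commit to start times before service durations are known. The order of service is often chosen by sorting the jobs according to a measure of uncertainty, such as the variance. This paper asks how good any such rule can be.

*Problem Statement:* A single server processes $n$ jobs whose durations are independent with known distributions. No job starts before its appointment. An early finish therefore leaves the server idle, and a late finish delays the next job. The *scheduling* problem is to choose appointments for a given order so as to minimize the expected penalty. The *sequencing* problem is to choose the order as well.

Jafarnia-Jahromi and Jain [1] proved that the sequencing problem is non-indexable for the $l_1$-type and $l_2$-type objectives. Two-job instances single out one candidate index, and they gave three-job instances on which this candidate fails. The losses in those instances are about 2% and 5%. Their theorem thus allows the candidate, or some other index, to be nearly optimal on every instance. This raises the question: *What is the best worst-case guarantee that an index can have?*

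Let $\rho_n(I)$ be the worst-case ratio, over instances with $n$ jobs, between the cost of sorting by $I$ and the optimal cost. Appointments are chosen optimally in both cases. Our contributions are the following.

- For a general penalty, an index with $\rho_2(I)=\theta$ satisfies
$$\rho_n(I)\ \ge\ \max\Big\{\theta,\sqrt{n/(2\theta)}\Big\}\ \ge\ (n/2)^{1/3}$$
for every $n\ge2$ (Theorem 1). For power penalties, a loss of order $n^{1/3}$ persists when all durations are lognormal, or all are gamma (Proposition 1).
- For power penalties and each $1\le\theta\le(n/2)^{1/3}$, we construct an index with $\rho_2\le\theta$ and $\rho_n\le(1+o(1))\sqrt{n/(2\theta)}$ (Theorem 2). The only assumption on the distributions is that the cost is finite.
- Consequently, for power penalties the best possible ratio is asymptotic to $(n/2)^{1/3}$, while that of the candidate index of [1] is asymptotic to $\sqrt{n/2}$ (Corollary 1).

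Section 2 reviews related work and Section 3 sets up the model. Section 4 treats the sequencing problem, using two estimates for the scheduling problem that are proved in Section 5. Section 6 concludes. Auxiliary proofs are in the Appendix.

## 2. Literature Review

**Sequencing.** The problem goes back to Weiss [2]. Least variance first (LVF) is optimal for two jobs under a convex ordering assumption [3], but Kong et al. [4] showed that it can fail for more jobs. Mansourifard et al. [5] proposed the newsvendor index as an alternative.

The work closest to ours is [1]. Besides non-indexability, it gives upper and lower bounds on the cost of each order. These imply that the candidate index has ratio at most $n/2$ for the $l_1$ and $l_2$ objectives. We take from [1] the idea of using two-job instances to constrain an arbitrary index.

De Kemp, Mandjes and Olver [6] studied approximation ratios for the $l_1$ objective. They showed that LVF has unbounded ratio already for two jobs, and proved constant bounds under assumptions such as a dilation ordering of the durations. Their two-job example concerns the variance only; the newsvendor index is optimal on it. We know of no earlier lower bound for this model that grows with $n$ and covers all indices, nor of a sublinear upper bound for an index with unrestricted distributions.

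Lower bounds covering all indices are known in other models. Eberle et al. [7] used deterministic and two-point jobs to exclude a constant ratio for total completion time on parallel machines. Our construction is in the same spirit. Schulz and Udwani [8] proved an $\Omega(n)$ bound for index rules in robust appointment scheduling, with interval uncertainty and job-dependent cost rates. Here the durations are independent and all jobs have the same penalty.

**Scheduling.** For a fixed order, optimal appointments have been computed by stochastic programming [9] and by discrete convexity [10]. We instead need estimates that can be compared across orders. Adding a safety margin to each slot was suggested by Charnetski [11] and is used for approximation guarantees in [6]. Our margins depend on the position of a job. We analyze them by a finite-horizon version of the waiting-time moment bounds of Kiefer and Wolfowitz [12] and Kingman [13].

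## 3. Problem Formulation

Let $X_1,\dots,X_n$ be independent nonnegative durations, numbered for now in order of service. The first appointment is at time zero. The *slot* $x_i\ge0$ is the time between appointments $i$ and $i+1$. The completion time of job $i$ minus the next appointment time is
$$D_i=D_{i-1}^++X_i-x_i,\qquad D_0=0. \tag{1}$$
Here $y^+=\max(y,0)$ and $y^-=(-y)^+$, so $D_i^+$ is a delay and $D_i^-$ is an idle time. The cost is
$$c(\mathbf x)=\sum_{i=1}^{n-1}\mathbb E\,g(D_i).$$
Throughout, $g$ is continuous, $g(0)=0$, $g(y)>0$ for $y\neq0$, and $g(y)\to\infty$ as $|y|\to\infty$. For an order $\sigma$, let $c^\sigma$ be the infimum of the cost over all slots. Let $\mathrm{OPT}=\min_\sigma c^\sigma$.

**Example 1.** A *power penalty* is
$$g(y)=\beta(y^+)^q+\alpha(y^-)^q,\qquad q\ge1,\quad \alpha,\beta>0.$$
The $l_1$-type objective is the case $q=1$. The $l_2$-type objective is the case $q=2$, $\alpha=\beta=1$. For power penalties we assume that durations are in $L^q$, and write $\|\cdot\|$ for the $L^q$ norm.

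**Definition 1.** An *index* is a map $I$ from duration distributions to $\mathbb R\cup\{\infty\}$. An order is *valid* for $I$ if the index is nondecreasing along it. The ratio $\rho_n(I)$ is the least $\rho\ge1$ such that $c^\sigma\le\rho\,\mathrm{OPT}$ for every instance with exactly $n$ jobs and every valid order $\sigma$. If there is no such number, $\rho_n(I)=\infty$.

An index is optimal in the sense of [1] when $\rho_n(I)=1$ for all $n$. The candidate index of [1], denoted there by $I_g^*$, is
$$v(X)=\inf_{s\ge0}\mathbb E\,g(X-s).$$
It is the newsvendor index for $l_1$ and the variance for $l_2$. The two-job order $(X,X')$ has cost $v(X)$. Hence $\rho_2(v)=1$, and in general $\rho_2(I)$ is the least $\rho\ge1$ for which
$$I(X)\le I(X')\ \Longrightarrow\ v(X)\le\rho\,v(X'). \tag{2}$$

For a power penalty, allowing $s<0$ does not change $v$. Conditioning on $D_{i-1}$ in (1) then gives the following bound, which appears in [1] for the $l_1$ and $l_2$ objectives:
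$$c(\mathbf x)\ge\sum_{i=1}^{n-1}v(X_i). \tag{3}$$

## 4. Sequencing Problem

### 4.1 Non-indexability

An early finish is paid for once, whereas an overrun may be paid for by every later job. The following example isolates this difference.

**Example 2.** Fix $a>0$ and let $p>0$ be small. An *early* job $A_p$ has duration $0$ with probability $ap/g(-1)$, and duration $1$ otherwise. A *late* job $B_p$ has duration $1$ with probability $p/g(1)$, and duration $0$ otherwise.

**Lemma 1.** *For a fixed order $\sigma$ of $n$ early and late jobs,*
$$\lim_{p\downarrow0}\frac{c^\sigma}{p}=\sum_{j:\text{ position }j\text{ is late}}(n-j)+a\cdot\#\{j<n:\text{ position }j\text{ is early}\}.$$

The proof is in the Appendix. For $a>1$, an index that puts early jobs first performs badly on two jobs. One that puts late jobs first performs badly on many. Balancing these losses gives our first theorem.

**Theorem 1.** *Let $I$ be any index and let $\theta=\rho_2(I)\in[1,\infty]$. For every $n\ge2$,*
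$$\rho_n(I)\ge\max\Big\{\theta,\sqrt{\frac n{2\theta}}\Big\}\ge\Big(\frac n2\Big)^{1/3}.$$

*Proof.* We may assume $\rho_n(I)<\infty$. We first show that $\rho_n(I)\ge\theta$.

Let $Z\equiv0$. If $v(X)>0$, then $I(Z)<I(X)$. Otherwise $(X,Z,\dots,Z)$ would be a valid order of positive cost in an instance with $\mathrm{OPT}=0$. Now suppose $v(X)>0$ and $I(X)\le I(X')$. The order $(Z,\dots,Z,X,X')$ is valid and has cost $v(X)$. Exchanging its last two jobs gives cost $v(X')$. By (2), $\theta\le\rho_n(I)$.

Next fix $a>\theta$. Lemma 1 with two jobs gives $v(A_p)/v(B_p)\to a$. Hence (2) forces $I(B_p)<I(A_p)$ for all small $p$.

Take $k$ late jobs and $n-k$ early jobs, where $1\le k\le n-2$, and put $\ell=n-1-k$. A valid order serves the late jobs first, so its limit in Lemma 1 is
$$k\ell+k(k+1)/2+a\ell.$$
Serving $\ell$ early jobs, then the late jobs, and then the remaining early job gives the limit $k(k+1)/2+a\ell$. Letting $p\downarrow0$ and then $a\downarrow\theta$, we obtain
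$$\rho_n(I)\ge1+\frac{k\ell}{k(k+1)/2+\theta\ell}. \tag{4}$$

Let $R=\sqrt{n/(2\theta)}$. It remains to prove $\rho_n(I)\ge R$ when $R>\theta$. In that case $\kappa=2\theta R=n/R$ lies in $(2,n)$. Choose $k=\lfloor\kappa\rfloor-1$ and put $e=\kappa-k\in[1,2)$. Since $n=\kappa R$ and $\theta n=\kappa^2/2$,
$$k\ell-(R-1)\Big(\frac{k(k+1)}2+\theta\ell\Big)=k(e-1)+(R-1)\Big(\theta(k+1)-\frac{k+e^2}2\Big).$$
The last bracket is at least $(3-e^2)/2\ge(1-e)/2$. Also $0<R-1\le\kappa/2-1<k/2$. The expression is therefore nonnegative, and (4) gives $\rho_n(I)\ge R$.

Finally, $\max(\theta,R)^3\ge\theta R^2=n/2$. ∎

**Remark 1.** The proof applies unchanged when all ratios are restricted to durations in $\{0,1\}$. It is also informative for small $n$. With three jobs, (4) shows that every index has ratio at least $\max\{\theta,1+1/(1+\theta)\}\ge\sqrt2$, and that $\rho_3(v)\ge3/2$.

The loss is not special to two-point distributions.

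**Proposition 1.** *Let $g$ be a power penalty, and restrict all durations to the lognormal family, or all to the gamma family. There is $c_0>0$ such that, for all large $n$, every index has worst-case ratio at least $c_0n^{1/3}$ and $v$ has worst-case ratio at least $c_0\sqrt n$.*

The proof is in the Appendix.

### 4.2 Bounds on the cost of index policies

From now on $g$ is a power penalty. The letter $C$ denotes constants depending only on $q,\alpha,\beta$. We take $n$ sufficiently large, and all $o(\cdot)$ terms are uniform over the instance and the parameter $\theta$.

Theorem 1 suggests giving rare, very long overruns $\theta$ times their usual weight.

**Definition 2.** For a duration $X$, let $\tau$ be the smallest minimizer of $\mathbb E\,g(X-s)$ over $s\ge0$, and let $Y=(X-\tau)^+$. Set
$$\lambda=n^{\frac12+\frac1{3q}},\qquad u(X)=\beta\,\mathbb E\big[Y^q;\ Y>\lambda\,v(X)^{1/q}\big].$$
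For $\theta\ge1$, define
$$I_{n,\theta}(X)=v(X)+(\theta-1)\,u(X).$$

Note that $I_{n,1}=v$. Since $v(X)=\beta\,\mathbb EY^q+\alpha\,\mathbb E((\tau-X)^+)^q$, we have $u\le v$. Therefore
$$v\le I_{n,\theta}\le\theta v,\qquad \theta u\le I_{n,\theta}. \tag{5}$$

**Theorem 2.** *For $1\le\theta\le(n/2)^{1/3}$,*
$$\rho_2(I_{n,\theta})\le\theta,\qquad \rho_n(I_{n,\theta})\le(1+o(1))\sqrt{\frac n{2\theta}}.$$

*Proof.* The first bound follows from (2) and (5). For the second, write $v_j,u_j,\tau_j,Y_j,I_j$ for the quantities of Definition 2 associated with job $j$. Put
$$m_j=n-j,\qquad t=n^{3/10},\qquad R=\sqrt{n/(2\theta)}.$$
Then $R\ge(n/2)^{1/3}\ge\theta$. In particular, $t$ times any fixed power of $\ln n$ is $o(R)$.

We use three lemmas. Lemmas 2 and 3 are proved in Section 5, and Lemma 4 in the Appendix. The first says that, in any schedule, an overrun of job $j$ is absorbed at a rate of at most $d_j$ per slot, and that few of these rates are large.

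**Lemma 2.** *Consider any order and slots with cost $1$. Let $r_j$ be the number of jobs served after job $j$, and let $*$ be the last job. There are numbers $d_j>0$, $j\neq *$, such that*
$$\sum_{j\ne*}d_j^q\le\Lambda:=C(\ln n)^{2q+1},\qquad \sum_{j\ne*}\phi_j\le1+o(1),$$
*where*
$$\phi_j=v_j+\beta\,\mathbb E\Big[Y_j^q\big(\min(r_j,Y_j/d_j)-1\big)^+\Big].$$

The second gives an upper bound of a similar form.

**Lemma 3.** *Serve the jobs in the order $1,\dots,n$. Let $*$ be any one job. Suppose that $\sum_{j\ne*}v_j\le1$ and that $m_jv_j\le t$ for all $j\ne*$. For $j<n$ put*
$$\delta_j=(t/m_j)^{1/q},\qquad \psi_j=\beta\,\mathbb E\big[Y_j^q\min(m_j,Y_j/\delta_j)\big].$$
*Let $\psi_n=0$ and $\Psi=m_*v_*+\sum_{j\ne*}\psi_j$. Then the slots $x_j=\tau_j+\delta_j\ln n$ satisfy*
$$c(\mathbf x)^{1/q}\le(1+o(1))\Psi^{1/q}+C\big(t(\ln n)^{q+1}\big)^{1/q}.$$

The third is deterministic and supplies the leading constant.

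**Lemma 4.** *Let $0\le I_1\le\dots\le I_n$ and $0\le b_j\le I_j/\theta$. Let $(r_j)$ be a permutation of $0,\dots,n-1$ with $r_*=0$. Put*
$$L=\sum_{j\ne*}\Big[I_j\min(1,r_j/\theta)+(r_j-\theta)^+b_j\Big]. \tag{6}$$
*Then $m_*I_*+\sum_{j\ne*}m_jb_j\le(R+5)L$.*

Number the jobs in a valid order, so that $I_1\le\dots\le I_n$. If $\mathrm{OPT}=0$, then (3) and (5) show that the first $n-1$ jobs are deterministic, and the valid order has cost zero.

Otherwise, fix an arbitrary competing order and slots. Scaling all durations and slots by a common factor scales the costs and indices by its $q$th power. We may thus assume that the competitor has cost $1$. It suffices to schedule the order $1,\dots,n$ at cost $(1+o(1))R$.

Apply Lemma 2 to the competitor to obtain $*,r_j,d_j,\phi_j$. By (3), $\sum_{j\ne*}v_j\le1$. For $j\ne*$ define
$$b_j=\beta\,\mathbb E\big[Y_j^q;\ Y_j>\lambda v_j^{1/q},\ Y_j>r_jd_j\big].$$
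Then $b_j\le u_j\le I_j/\theta$. Let $L$ be given by (6).

*Step 1: $L\le1+o(1)$.* Suppose first that $\lambda v_j^{1/q}\ge\theta d_j$. On the event defining $u_j$ we have $Y_j/d_j>\theta$. On the smaller event defining $b_j$ we also have $Y_j/d_j>r_j$. Hence
$$\begin{aligned}\phi_j&\ge v_j+(\min(r_j,\theta)-1)u_j+(r_j-\theta)^+b_j\\&\ge I_j\min(1,r_j/\theta)+(r_j-\theta)^+b_j,\end{aligned}$$
where the second inequality uses $u_j\le v_j$.

The other jobs $j\ne*$ still satisfy $\phi_j\ge(r_j-\theta)^+b_j$. For them $I_j\le\theta v_j\le\theta(\theta d_j/\lambda)^q$, so their indices sum to at most
$$\theta^{q+1}\lambda^{-q}\Lambda\le n^{-q/6}\Lambda=o(1).$$
Summing over $j$ proves the claim.

*Step 2: jobs with many successors have small indices.* The jobs $j,\dots,n$ have index at least $I_j$. At least $m_j$ of them differ from $*$, and these have distinct positive values of $r$. For $j<n$ it follows that
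$$L\ge I_j\sum_{i=1}^{m_j}\min(1,i/\theta)\ge\frac{m_jI_j}2\min(1,m_j/\theta).$$
Since $\theta/t\le n^{1/30}$, we obtain
$$m_jv_j\le m_jI_j\le Cn^{1/30}\qquad\text{whenever }m_j>t. \tag{7}$$
If $m_j\le t$ and $j\ne*$, then $m_jv_j\le t$ because $v_j\le1$. So the hypotheses of Lemma 3 hold.

Write $p_j=\min(m_j,Y_j/\delta_j)$, so that $\psi_j=\beta\,\mathbb E[Y_j^qp_j]\le m_jv_j$. If $m_j>t$, then on the event $Y_j\le\lambda v_j^{1/q}$, (7) gives
$$p_j\le\lambda\Big(\frac{m_jv_j}t\Big)^{1/q}\le Cn^{\frac12+\frac1{15q}}\le P:=Cn^{17/30}. \tag{8}$$

*Step 3: bounding $\Psi$.* Assign each job $j\ne*$ to the first of the following classes that applies.

(a) *$m_j\le t$.* These jobs contribute at most $t\sum_{j\neq *} v_j\le t$ to $\Psi$.

(b) *$r_j<P/t$.* There are at most $P/t=Cn^{8/30}$ such jobs. By (7), they contribute at most $Cn^{9/30}=Ct$.

(c) *$d_j>t\delta_j$.* Here $d_j^q>t^{q+1}/m_j\ge t^2/m_j$. So the sum of $1/m_j$ over this class is at most $\Lambda/t^2$. By (8), (5) and (7),
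$$\psi_j\le Pv_j+nu_j\le(P+n/\theta)I_j\le\frac{Cn^{31/30}}{\theta\,m_j},$$
where we used $n/\theta\ge n^{2/3}$. The class contributes at most $C\Lambda n^{13/30}/\theta$, which is $o(R)$.

(d) *All remaining jobs.* These satisfy $m_j>t$, $P\le tr_j$ and $d_j\le t\delta_j$. If $Y_j\le r_jd_j$, then $p_j\le Y_j/\delta_j\le tY_j/d_j$. If $r_jd_j<Y_j\le\lambda v_j^{1/q}$, then $p_j\le P\le tr_j$. The remaining event is the one defining $b_j$, and there we use $p_j\le m_j$. Since $\beta\,\mathbb EY_j^q\le v_j$,
$$\psi_j\le t\beta\,\mathbb E\big[Y_j^q\min(r_j,Y_j/d_j)\big]+m_jb_j\le t\phi_j+m_jb_j.$$

Adding the four classes and applying Lemma 4 and Step 1,
$$\Psi\le m_*I_*+\sum_{j\ne*}m_jb_j+o(R)\le(R+5)L+o(R)\le(1+o(1))R.$$
Lemma 3 now provides slots of cost at most $(1+o(1))R$. ∎

Combining the two theorems gives the following.

**Corollary 1.** *For every power penalty, and in particular for the $l_1$-type and $l_2$-type objectives:*

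1. *Uniformly for $1\le\theta\le(n/2)^{1/3}$,*
$$\inf\{\rho_n(I):\rho_2(I)\le\theta\}=(1+o(1))\sqrt{n/(2\theta)}.$$
2. *The best ratio of any index is $\inf_I\rho_n(I)=(1+o(1))(n/2)^{1/3}$.*
3. *The candidate index satisfies $\sqrt{n/2}\le\rho_n(v)\le(1+o(1))\sqrt{n/2}$. Every index chosen independently of $n$ has $\rho_n(I)=\Omega(\sqrt n)$.*

*Proof.* The lower bounds follow from Theorem 1. For the last assertion, note that $\rho_2(I)$ is either a constant or infinite. The upper bounds follow from Theorem 2, with $\theta=(n/2)^{1/3}$ in part 2 and $\theta=1$ in part 3. ∎

**Remark 2.** Up to equivalence, $v$ is the only index that could be exactly optimal [1]. It is nevertheless not the best index in the worst case. When $n$ is known, giving up optimality on two jobs improves the guarantee by a factor asymptotic to $(n/2)^{1/6}$.

## 5. Scheduling Problem

In this section the order is fixed and the jobs are numbered in order of service.

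### 5.1 A lower bound for arbitrary appointments

*Proof of Lemma 2.* With the present numbering, $r_j=n-j$ and $*=n$. For $j<n$ set
$$\omega_j=\|X_j-x_j\|+\|X_j-\tau_j\|+n^{-1/q}.$$
Each of $|x_j-\tau_j|$, $|x_j-\mathbb EX_j|$ and $\mathbb EY_j$ is at most $\omega_j$. We have $X_j-x_j=D_j-D_{j-1}^+$ and $g(y)\ge\min(\alpha,\beta)|y|^q$. Together with (3), these give $\sum_j\omega_j^q\le C$.

We define the rates through the one-sided Hardy–Littlewood maximal function of $\omega$:
$$\bar\omega_j=\max_{1\le k\le r_j}\frac1k\sum_{l=j}^{j+k-1}\omega_l,\qquad \eta=(\ln n)^{-2},\qquad d_j=\bar\omega_j/\eta.$$
Put $\omega_l=0$ for $l\ge n$. Applying Jensen's inequality and rounding $k$ up to a power of two,
$$\bar\omega_j^q\le\sum_{s=0}^{\lceil\log_2n\rceil}2^{1-s}\sum_{l=j}^{j+2^s-1}\omega_l^q.$$
Summing over $j$ gives $\sum_j\bar\omega_j^q\le C\ln n$. This proves the bound on $\sum_jd_j^q$.

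Fix $i<n$. For $j<i$, let $H_{ji}=\{Y_j>(i-j)d_j\}$. This event depends only on $X_j$. Markov's inequality gives $\mathbb P(H_{ji})\le\eta/(i-j)$, so
$$\sum_{j<i}\mathbb P(H_{ji})\le\pi:=\eta(1+\ln n)=o(1).$$
By (1), $D_i\ge\sum_{l=j}^i(X_l-x_l)$. On $H_{ji}$ we have $X_j=\tau_j+Y_j$, and therefore
$$\mathbb E[D_i\mid X_1,\dots,X_j]\ge Y_j-\sum_{l=j}^i\omega_l\ge Y_j-2(i-j)\eta d_j\ge(1-2\eta)Y_j.$$
Since $g$ is convex, on $H_{ji}$ we get
$$\mathbb E[g(D_i)\mid X_1,\dots,X_j]\ge\beta(1-2\eta)^qY_j^q. \tag{9}$$

Partition the sample space according to the smallest $j<i$ for which $H_{ji}$ occurs, if there is one. The event that none occurs depends only on $X_1,\dots,X_{i-1}$ and has probability at least $1-\pi$. It contributes at least $(1-\pi)v_i$ to $\mathbb E\,g(D_i)$. For each $j$, the event that no $H_{li}$ with $l<j$ occurs is independent of $X_j$ and has probability at least $1-\pi$. By (9),
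$$\mathbb E\,g(D_i)\ge(1-\pi)(1-2\eta)^q\Big(v_i+\beta\sum_{j<i}\mathbb E[Y_j^q;H_{ji}]\Big).$$

Now sum over $i<n$. For fixed $j$, the number of events $H_{ji}$ that occur is the number of integers $1\le k\le r_j-1$ with $k<Y_j/d_j$. This is at least $(\min(r_j,Y_j/d_j)-1)^+$. Hence $1\ge(1-\pi)(1-2\eta)^q\sum_j\phi_j$. ∎

### 5.2 An explicit choice of appointments

We treat small overruns by a drift argument, and large ones by the fact that they rarely occur together. The following two estimates are proved in the Appendix.

**Lemma 5.**

*(i) Let $0<h_1\le\dots\le h_N$. Let $S_i\ge0$ be independent, with finite $(q+1)$th moments and $\mathbb ES_i\le h_i/2$. If $V_0=0$ and $V_i=(V_{i-1}+S_i-h_i)^+$, then*
$$\sum_{i=1}^N\mathbb EV_i^q\le C\sum_{i=1}^N\Big(\frac{\mathbb ES_i^{q+1}}{h_i}+h_i^q\Big).$$

*(ii) If $B_j\ge0$ are independent and $\sum_j\mathbb P(B_j>0)\le\pi$, then*
$$\mathbb E\Big(\sum_jB_j\Big)^q\le\exp(2^q\pi)\sum_j\mathbb EB_j^q.$$

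*Proof of Lemma 3.* Let $h_j=\delta_j\ln n$. This sequence is nondecreasing, and
$$\sum_{j<n}h_j^q\le CT,\qquad T:=t(\ln n)^{q+1}.$$
For $j<n$ with $j\ne*$, put $B_j=Y_j\mathbf 1\{Y_j>m_j\delta_j\}$ and $S_j=Y_j-B_j$. Put $B_*=S_*=0$. For $j\neq *$, the hypothesis $m_jv_j\le t$ gives
$$\mathbb ES_j\le(v_j/\beta)^{1/q}\le\beta^{-1/q}\delta_j\le h_j/2.$$
Also $\mathbb ES_j^{q+1}/h_j\le\psi_j/(\beta\ln n)$. With $V_i$ as in Lemma 5(i), we obtain
$$\sum_{i<n}\mathbb EV_i^q\le C\Psi/\ln n+CT. \tag{10}$$
Since $(m_j\delta_j)^q\ge t$, Markov's inequality gives
$$\sum_j\mathbb P(B_j>0)\le\frac1{\beta t}. \tag{11}$$

Let $Z_i=\sum_{j\le i}B_j$ and $U_i=Y_*\mathbf 1\{*\le i\}$. From (1), using induction for the first inequality,
$$D_i^+\le V_i+Z_i+U_i,\qquad D_i^-\le(\tau_i-X_i)^++h_i.$$
For pairs of random sequences indexed by $i<n$, define the norm
$$\mathcal N(F,G)=\Big(\sum_{i<n}\big(\beta\,\mathbb E|F_i|^q+\alpha\,\mathbb E|G_i|^q\big)\Big)^{1/q}.$$
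Then $c(\mathbf x)^{1/q}=\mathcal N(D^+,D^-)$. By monotonicity and the triangle inequality, this is at most $\mathcal N_1+\mathcal N_2+\mathcal N_3$, where
$$\begin{aligned}
\mathcal N_1&=\mathcal N\big(Z_i+U_i\mathbf 1\{Z_i=0\},\ (\tau_i-X_i)^+\mathbf 1\{i=*\}\big),\\
\mathcal N_2&=\mathcal N\big(U_i\mathbf 1\{Z_i>0\},\ 0\big),\\
\mathcal N_3&=\mathcal N\big(V_i,\ (\tau_i-X_i)^+\mathbf 1\{i\ne*\}+h_i\big).
\end{aligned}$$

The two summands in the first argument of $\mathcal N_1$ are never both positive. Lemma 5(ii) and (11) therefore give
$$\mathcal N_1^q\le\exp\Big(\frac{2^q}{\beta t}\Big)\sum_{j<n}m_j\beta\,\mathbb EB_j^q+m_*v_*\le(1+o(1))\Psi.$$
Since $U_i$ and $Z_i$ are independent, (11) gives $\mathcal N_2^q\le m_*v_*/(\beta t)\le\Psi/(\beta t)$. Finally, (10) and $\sum_{j\ne*}v_j\le1$ give $\mathcal N_3^q\le C\Psi/\ln n+CT$. Taking $q$th roots and adding proves the lemma. ∎

## 6. Conclusions

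Every index policy for stochastic appointment sequencing loses a factor of at least $(n/2)^{1/3}$ in the worst case. For power penalties this is the exact asymptotic loss of the best index, which is obtained from the two-job index by giving extra weight to very long overruns. The newsvendor index for $l_1$ and the variance for $l_2$ lose a factor asymptotic to $\sqrt{n/2}$. This is the best order possible without knowledge of $n$.

The upper bounds are asymptotic, and we have not proved them beyond power penalties. The lower bounds place no restriction on methods that examine the jobs jointly. They also do not decide whether the problem is indexable for exponential durations, a question left open in [1].

## Appendix A. Proofs

**Proof of Lemma 1.** Here $g$ is a general penalty. Call $1$ the *nominal* duration of an early job, and $0$ that of a late job.

Use the nominal durations as slots. If no job deviates from its nominal duration, the realized cost is zero. If only job $j<n$ deviates, the cost is $g(-1)$ for an early job and $(n-j)g(1)$ for a late job. The duration of job $n$ is irrelevant. Two or more deviations have probability $O(p^2)$ and bounded cost. This proves the upper bound on the limit.

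For the lower bound, choose slots $\mathbf x^{(p)}$ with cost at most $c^\sigma+p^2=O(p)$. The nominal realization has probability tending to one, so its cost tends to zero. The function $g$ is bounded away from zero outside each neighborhood of zero. Hence every $D_i$ in that realization tends to zero, and by (1) the slots converge to the nominal durations.

By continuity, the cost of each realization with exactly one deviation converges to the value found above. Its probability divided by $p$ tends to $a/g(-1)$ for an early job and to $1/g(1)$ for a late job. Discarding all other realizations gives the lower bound. ∎

**Proof of Lemma 4.** Write $b_j=\xi_jI_j/\theta$ with $\xi_j\in[0,1]$. Both sides of the claimed inequality are affine in each $\xi_j$, so we may take $\xi_j\in\{0,1\}$. For fixed $\xi$, both sides are linear in $(I_j)$. Every nonnegative nondecreasing sequence is a nonnegative combination of the sequences $\mathbf 1\{m_j\le N\}$, $0\le N\le n-1$. It thus suffices to treat $I_j=\mathbf 1\{m_j\le N\}$.

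Let $k\le N+1$ be the number of jobs $j\ne*$ with $m_j\le N$ and $\xi_j=1$. Put $z=(k-\theta)^+$. The left side of the claim is at most $N+kN/\theta$. The numbers $r_j$, $j\ne*$, are distinct positive integers, so
$$L\ge G+\frac1\theta\sum_{i=1}^k(i-\theta)^+\ge G+\frac{z^2}{2\theta},\qquad G:=\sum_{i=1}^N\min(1,i/\theta).$$

The case $N=0$ is trivial. If $1\le N\le\theta$, then $G=N(N+1)/(2\theta)$, and
$$N+kN/\theta\le(\theta+2)G\le(R+2)L.$$

If $N>\theta$, then $G\ge N-\theta/2\ge N/2$. Using $n=2\theta R^2$ and $N\le n$,
$$\frac{zN}\theta\le\frac{Rz^2}{2\theta}+\frac{N^2}{2\theta R}
=\frac{Rz^2}{2\theta}+R\,\frac Nn\Big(N-\frac\theta2\Big)+\frac N{4R}\le RL+\frac N4.$$
Therefore $N+kN/\theta\le2N+zN/\theta\le RL+9N/4\le(R+5)L$. ∎

**Proof of Lemma 5.** (i) Add one step with $S_{N+1}=0$ and $h_{N+1}=h_N$. Fix $i\le N+1$ and write $V=V_{i-1}$, $h=h_i$ and $W=S_i-h_i$. Taylor's formula for $y\mapsto(y^+)^{q+1}$ gives
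$$V_i^{q+1}\le V^{q+1}+(q+1)V^qW+C\big(V^{q-1}W^2+|W|^{q+1}\big).$$
The variable $W$ is independent of $V$, with $(q+1)\mathbb EW\le-h$ and $\mathbb E|W|\le2h$. Hölder's inequality gives
$$\mathbb EW^2\le(2h)^{1-1/q}\big(\mathbb E|W|^{q+1}\big)^{1/q}.$$
By Young's inequality, $CV^{q-1}\mathbb EW^2\le\frac12hV^q+C'\,\mathbb E|W|^{q+1}$; for $q=1$ this is immediate. Put $e_i=\mathbb EV_i^{q+1}$. Since $|W|^{q+1}\le S_i^{q+1}+h_i^{q+1}$, we obtain
$$\frac12\mathbb EV_{i-1}^q\le\frac{e_{i-1}-e_i}{h_i}+C\Big(\frac{\mathbb ES_i^{q+1}}{h_i}+h_i^q\Big).$$
Sum over $i\le N+1$. The terms $(e_{i-1}-e_i)/h_i$ have a nonpositive sum, because $e_0=0$ and $1/h_i$ is nonincreasing. This proves (i).

(ii) Let $K_j$ be the number of $l\ne j$ with $B_l>0$. By convexity,
$$\Big(\sum_jB_j\Big)^q\le\sum_j(1+K_j)^{q-1}B_j^q\le\sum_j2^{qK_j}B_j^q.$$
The variable $K_j$ is independent of $B_j$, and $\mathbb E\,2^{qK_j}\le\prod_l\big(1+2^q\,\mathbb P(B_l>0)\big)\le\exp(2^q\pi)$. ∎

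**Proof of Proposition 1.** Both families are closed under scaling and have finite moments of all positive orders. Each contains a sequence of variables $B$ with
$$\beta\,\mathbb EB^q=1,\qquad B\to0\ \text{in probability}.$$
Indeed, the moment formulas show that $(\mathbb E\sqrt X)^2/\|X\|\to0$ as the lognormal shape parameter tends to infinity, or as the gamma shape parameter tends to zero. Along the sequence, $\|\min(B,K)\|\to0$ for each fixed $K$.

Fix one member of the family. For $2\le a\le n^{1/3}$, let $A$ be the multiple of it with $v(A)=a$. Let $I$ be any index.

*Case 1: $I(A)\le I(B)$ for some $B$ in the sequence.* Take $A$, $B$ and $n-2$ independent copies of $\varepsilon A$. Some valid order serves $A$ before $B$, and by (3) it costs at least $a$. The order $(\varepsilon A,\dots,\varepsilon A,B,A)$ with zero slots has cost tending to $1$ as $\varepsilon\downarrow0$. So the worst-case ratio is at least $a$.

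*Case 2: $I(B)<I(A)$ for every $B$ in the sequence.* Take $k=\lfloor\sqrt{an}\rfloor\le n/2$ independent copies $B_1,\dots,B_k$ of $B$, and $n-k$ copies of $A$. Limits below are along the sequence, with $n$ fixed.

A valid order $\sigma$ serves the copies of $B$ first. We claim that
$$\liminf c^\sigma\ge k(n-k). \tag{12}$$
It suffices to consider a subsequence with slots of bounded cost. These slots have sum at most some $K$, because $x_j\le\|X_j\|+\|D_j\|+\|D_{j-1}\|$. For $k\le i<n$ we have $D_i\ge\sum_jB_j-K$, and so
$$g(D_i)\ge\beta\sum_{j=1}^k\big((B_j-K)^+\big)^q.$$
The expectation of the right side tends to $k$. This proves (12).

For comparison, serve the copies of $A$ first with slots $h=2\,\mathbb EA$, and then the copies of $B$ with zero slots. Let $V_i$ be the recursion of Lemma 5(i) driven by an infinite sequence of copies of $A$, with $h_i=h$. By that lemma and scaling, $\sum_{i\le N}\mathbb EV_i^q\le CaN$ for every $N$. The variable $V_i$ is distributed as the maximum of a random walk up to time $i$, so $\mathbb EV_i^q$ is nondecreasing. Hence $\mathbb EV_i^q\le Ca$ for every $i$.

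For $i\le n-k$ we have $D_i^+=V_i$ and $D_i^-\le h$, so these terms cost at most $Can$ in total. Each later term is at most $C\big(a+\mathbb E(\sum_jB_j)^q\big)$. Apply Lemma 5(ii) to $B_j\mathbf 1\{B_j>1\}$ and note that $\|B\mathbf 1\{B\le1\}\|\to0$. This gives $\limsup\mathbb E(\sum_jB_j)^q\le k/\beta$, and therefore
$$\limsup\mathrm{OPT}\le C(an+k^2)\le 2Can.$$
By (12), the worst-case ratio is at least a constant times $\sqrt{n/a}$.

Taking $a=n^{1/3}$ proves the bound for every index. For $I=v$, take $a=2$. Then $v(B)\le1<v(A)$, so Case 2 applies and gives a ratio of order at least $\sqrt n$. ∎
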